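# Nearly Tight Deterministic Oracle Complexity for Each Separable Regularizer with Bounded Domain: A Centroid Alternating Linearization Bundle Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the minimization of $f+h$, where $h$ is a known convex function with bounded domain and $f$ is a convex function on $\mathbb R^n$ with Hölder continuous subgradients, the nonsmooth case included. The function $f$ is available through an oracle of on-demand accuracy. We fix $h$ and ask how many oracle calls are needed when at most $K$ of them may reach their descent target. Our answer is an explicit quantity computed from the midpoint convexity gaps of $h$. For every $h$, an alternating linearization bundle method stabilized by centroids attains this quantity up to logarithmic factors, provided that $K$ is at least logarithmic. If $h$ is separable apart from a coupling through $m$ separable functions, no deterministic method can beat this quantity by more than a constant factor and an additive term $m+2$. The result includes exact oracles. For example, for smooth $f$ on a high-dimensional simplex and high accuracy, quadratic, entropic and logarithmic regularization need $\kappa^{1/2}$, $\kappa^{1/3}$ and $\kappa^{1/4}$ gradients, up to logarithmic factors, where $\kappa$ is the condition number. Only oracle calls are counted.

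**Keywords:** composite convex optimization; bundle method; alternating linearization; on-demand accuracy; oracle complexity

## 1. Introduction

This paper concerns the composite problem

$$F_*:=\min_{x\in\mathbb R^n}\{F(x):=f(x)+h(x)\},\tag{1}$$

in which $h$ is a known convex function and $f$ is a convex function that is expensive to evaluate. Tang, Li, Dong and He [1] treat (1) by combining the alternating linearization bundle method of Kiwiel [2] with the on-demand accuracy oracles of de Oliveira and Sagastizábal [3]. Their method economizes in two ways. It handles $h$ directly, and it asks for accurate information on $f$ only when a descent target is reached. They prove asymptotic convergence.

We ask how much these two economies can achieve. *For one given $h$, how many oracle calls are needed, and how many of them must be accurate?* Three examples guide the discussion.

**Example 1** (Sparse estimation). Here $f$ is a loss and $h$ is the indicator function of an $\ell_p$ ball, $1\le p\le2$.

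**Example 2** (Regularization on the simplex). Here $h$ is $\frac\mu2\sum_jx_j^2$, $\mu\sum_jx_j\ln x_j$ or $-\mu\sum_j\ln x_j$, restricted to the unit simplex. All three are $\mu$-strongly convex there. If $\nabla f$ is $M$-Lipschitz, the standard accelerated bound is $O(\sqrt{M/\mu}\,\log(1/\varepsilon))$ in each case.

**Example 3** (Two-stage stochastic programming). Here $f$ is the expected cost and $h$ is the indicator function of the first-stage polytope $\{x\ge0:Ax=b\}$.

Earlier complexity results fall into three groups.

- Accelerated and universal methods [4–7] use $h$ through a diameter or a modulus of uniform convexity. The corresponding lower bounds [7–9] are proved for particular functions $h$, and need not hold for the $h$ at hand.
- The geometry of a feasible set can matter beyond its diameter. Guzmán [10] raised this issue for norm balls, and Loginov et al. [11] study it for exact oracles, including on the $\ell_1$ ball and the simplex.
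- Descent targets are analyzed in [3,12] and tested in [13]. In a related setting, Braun, Pokutta and Zink [14] bound the number of expensive answers of a weak separation oracle by a logarithm. These works do not determine what a given $h$ requires.

We now describe our result. Let $\operatorname{dom}h$ be bounded, and let the subgradients of $f$ be Hölder continuous on $\mathbb R^n$ with constant $M$ and exponent $\nu\in[0,1]$. Define

$$\theta_r(w):=\sum_{j=1}^n\min\Big\{1,\frac{w_j^2}{r^2}\Big\},\qquad J_h(u,v):=\frac{h(u)+h(v)}2-h\Big(\frac{u+v}2\Big),$$

$$d_h(\delta,r):=\sup\{\theta_r(u-v):\ u,v\in\operatorname{dom}h,\ J_h(u,v)\le\delta\}.\tag{2}$$

Thus $d_h(\delta,r)$ counts the coordinates that can move by $r$ along a segment on which $h$ is affine up to $\delta$. Smaller movements count fractionally. For positive integers $k$, put

$$r(\delta,k):=\Big(\frac{\delta k^\nu}M\Big)^{1/(1+\nu)},\qquad D(\varepsilon,k):=\sup_{\delta\ge\varepsilon}d_h\big(\delta,r(\delta,k)\big),$$

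$$\Phi(\varepsilon,K):=\min_{1\le k\le K}\{k+D(\varepsilon,k)\}.\tag{3}$$

We prove that, for every such $h$ and every $K$ that is at least logarithmic, accuracy $\varepsilon$ is reached with $\Phi(\varepsilon,K)$ calls up to logarithmic factors, at most $K$ of them accurate. We also prove that deterministic methods need $\Omega(\Phi(\varepsilon,K))-m-2$ calls whenever $h$ is separable apart from $m$ coupling functions. Both bounds hold for each individual $h$, with absolute constants.

To our knowledge, this characterization is new even for exact oracles, as are the exponents $1/3$ and $1/4$ that it gives in Example 2. We claim no novelty for the special case of norm balls with exact oracles.

Several ingredients are borrowed.

- The gap-reduction phases and the convex combination of points follow accelerated level methods [6]. Limiting the amount of acceleration goes back to intermediate gradient methods [15].
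- Centroid cuts are classical [8], and centroids of log-concave priors appear in learning theory [16].
- The quantity $r^2\theta_r$ is the ideal risk of Donoho and Johnstone [17].
- The lower bound adapts the smoothed resisting oracle of Guzmán and Nemirovski [9].

The link between them is that one alternating linearization step turns any answer that misses the target into a cut with a guaranteed margin.

Section 2 gives the model and auxiliary facts, and Section 3 presents the method. Section 4 proves the upper and lower bounds, and Section 5 evaluates them for the examples. Throughout, $\|\cdot\|$ is the Euclidean norm, and $O(\cdot)$ and $\asymp$ hide absolute constants only.

## 2. Preliminaries

The function $h$ is closed, proper and convex, and $\operatorname{dom}h$ has diameter at most $R>0$. The function $f:\mathbb R^n\to\mathbb R$ is convex and satisfies

$$\|g-g'\|\le M\|x-x'\|^\nu\qquad\text{for all }x,x'\in\mathbb R^n,\ g\in\partial f(x),\ g'\in\partial f(x'),\tag{4}$$

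with the convention $0^0=1$. We write

$$H:=MR^{1+\nu},\qquad \Lambda:=\ln(3nH/\varepsilon),$$

and assume $0<\varepsilon\le H$.

A *cut* is an affine function $\ell\le f$ on $\mathbb R^n$, and its *error* at $x$ is $f(x)-\ell(x)$. An oracle call $(x,\gamma,\eta)$ consists of a point, a target $\gamma\in\mathbb R\cup\{+\infty\}$ and an error bound $\eta\ge0$. The oracle returns a cut $\ell$ such that

$$\ell(x)\le\gamma\quad\Longrightarrow\quad f(x)-\ell(x)\le\eta.\tag{5}$$

The call is *accurate* if $\ell(x)\le\gamma$, and *rough* otherwise. Answers may depend on earlier calls. This is the oracle of [1], with the known number $h(x)$ subtracted from the target.

A *$(T,K)$-method* is a deterministic procedure that knows $h,M,\nu,\varepsilon$ and has the following guarantee. For every $f$ satisfying (4) and every oracle satisfying (5), it makes at most $T$ calls, at most $K$ of them accurate, and returns $x$ with $F(x)-F_*\le\varepsilon$. Let $T_h(\varepsilon,K)$ be the least $T$ for which such a method exists.

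Since $\theta_{r/\lambda}\le\lambda^2\theta_r$ for $\lambda\ge1$, we have

$$d_h(\delta,r/\lambda)\le\lambda^2d_h(\delta,r),\qquad D(\varepsilon,k')\le\frac k{k'}D(\varepsilon,k)\quad(k'\le k).\tag{6}$$

The following assumption is used only in the lower bound.

**Definition 1.** The function $h$ is *$m$-structured* if one of the following holds.

(a) $h=\varphi_0+\Psi(\varphi_1,\dots,\varphi_m)$, where $\varphi_i(x)=\sum_j\varphi_{ij}(x_j)$. The $\varphi_{ij}$ are proper and convex, and finite for $i\ge1$. The function $\Psi:\mathbb R^m\to(-\infty,\infty]$ is convex and nondecreasing in each argument.

(b) $m=0$, and $h$ is the indicator function of a convex set that is invariant under sign changes of the coordinates.

Case (a) covers any separable convex function subject to $m$ finite separable convex constraints. Case (b) covers, for instance, balls of group norms.

The first lemma shows that a cut with an inaccurate slope must have a large error.

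**Lemma 1.** *Let $\ell$ be a cut with slope $g$ and error $e$ at $x$.*

*(i) For $g_x\in\partial f(x)$ and $\rho>0$, we have $\rho\|g-g_x\|\le e+M\rho^{1+\nu}$.*

*(ii) If another cut has slope $\hat g$ and error at most $\eta$ at $x$, where $\eta>0$, then*

$$\|g-\hat g\|^2\le9(e+\eta)\,\eta\,(M/\eta)^{2/(1+\nu)}.$$

**Proof.** Convexity and (4) give

$$f(y)\le f(x)+\langle g_x,y-x\rangle+M\|y-x\|^{1+\nu}.\tag{7}$$

For (i), combine (7) with $\ell(y)\le f(y)$, taking $y$ at distance $\rho$ from $x$ in the direction $g-g_x$.

For (ii), put $b=e+\eta$ and $\rho=(b/M)^{1/(1+\nu)}$. Applying (i) to both cuts gives $\|g-\hat g\|\le3b/\rho$. The quantity $b/\rho^2=b(M/b)^{2/(1+\nu)}$ is nonincreasing in $b$, and $b\ge\eta$. □

Next, a convex set whose differences are almost sparse is small in a mixed $\ell_1$–$\ell_2$ sense, apart from a few fixed coordinates.

**Lemma 2.** *Let $S\ne\emptyset$ be convex, $r>0$, and $d\ge1$ an integer. Suppose that $\theta_r\le d$ on $S-S$. Then there is $E\subseteq\{1,\dots,n\}$ with $|E|\le2d$ such that every $w\in S-S$ satisfies*

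$$\sum_{j\notin E,\ |w_j|\ge r}|w_j|\le3dr(1+\ln d),\qquad\sum_{|w_j|<r}w_j^2\le dr^2.$$

**Proof.** Call an index set $I$ *heavy* if $1\le|I|\le d$ and some $w\in S-S$ has $|w_j|\ge3dr/|I|$ for all $j\in I$. Let $E$ be the union of a maximal family of disjoint heavy sets.

Suppose that $|E|>2d$. Then some subfamily $I_1,\dots,I_l$ has total size in $(2d,3d]$. Let $w^1,\dots,w^l$ be the corresponding vectors. With independent uniform signs $\sigma_i$, put

$$w=\sum_{i=1}^l\sigma_i\frac{|I_i|}{3d}w^i.$$

This vector lies in the symmetric convex set $S-S$. For $j\in I_i$, flipping $\sigma_i$ changes $w_j$ by at least $2r$, so $|w_j|\ge r$ with probability at least $1/2$. Hence $\mathbb E\,\theta_r(w)>d$, a contradiction.

Now let $w\in S-S$. At most $d$ of its entries have magnitude at least $r$. Among those outside $E$, the $i$th largest magnitude is less than $3dr/i$, since otherwise there would be a heavy set disjoint from $E$. Summing gives the first inequality. The second follows from $\theta_r(w)\le d$. □

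We use Grünbaum's inequality in the following form [18]: for a log-concave probability density on $\mathbb R^n$, every closed halfspace containing the centroid has probability at least $1/\mathrm e$.

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Let $S,r,d$ be as in Lemma 2, with $d\le n$ and $\operatorname{diam}S\le r\mathrm e^\Lambda$, and put $N=\lceil C_0d\Lambda^2\rceil$. Then there is a positive log-concave probability density $\pi$ on $\mathbb R^n$ for which the following holds.*

*Let $P_0=\mathbb R^n$. For $i=1,\dots,N$, let $y_i$ be the centroid of $\pi$ restricted to $P_{i-1}$, let $a_i\ne0$ be arbitrary, and put $P_i=P_{i-1}\cap\{x:\langle a_i,x-y_i\rangle\le0\}$. Then no $u\in S$ satisfies*

$$\langle a_i,y_i-u\rangle\ge\frac r{12}\|a_i\|\qquad(i=1,\dots,N).\tag{8}$$

**Proof.** Translate and rescale so that $0\in S$ and $r=12\sqrt{2\ln(4N)}$. Put $s=r\mathrm e^\Lambda\ge1$ and $\tau=\sqrt{2\Lambda}$, and take $E$ from Lemma 2. Define the Huber function

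$$\chi(\xi)=\min_{b\in\mathbb R}\{\tau|b|+\tfrac12(\xi-b)^2\}.$$

Let $\pi$ be the product density whose $j$th factor is centered Gaussian with variance $s^2$ for $j\in E$, and proportional to $\mathrm e^{-\chi}$ for $j\notin E$. It is log-concave, and

$$\int_{\mathbb R}\mathrm e^{-\chi}\le\sqrt{2\pi}+\frac2\tau\mathrm e^{-\tau^2/2}\le\sqrt{2\pi}\Big(1+\frac1n\Big),$$

where $\sqrt{2\pi}$ is the usual Gaussian constant.

Suppose that $u\in S$ satisfies (8). Write $u=u^E+u'+u''$. Here $u^E$ holds the entries in $E$, $u'$ holds the remaining entries of magnitude at least $r$, and $u''$ holds the rest. For $j\notin E$, we have

$$\chi(u_j+\xi_j)\le\tau|u'_j|+\tfrac12(u''_j+\xi_j)^2.$$

Let $\pi_0$ be the standard Gaussian density and put $v=u^E/s^2+u''$. Then

$$\pi(u+\xi)\ge\pi_0(\xi)\,\mathrm e^{-B-\langle v,\xi\rangle},$$

where, by Lemma 2 and $\|u\|\le s$,

$$\begin{aligned}B&:=1+|E|\ln s+\frac{\|u^E\|^2}{2s^2}+\tau\|u'\|_1+\frac{\|u''\|^2}2\\&\le\frac32+2d\ln s+3\tau dr(1+\ln d)+\frac{dr^2}2.\end{aligned}$$

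The symmetric set $Q=\{\xi:|\langle a_i,\xi\rangle|\le r\|a_i\|/12\text{ for all }i\}$ has Gaussian measure at least $1-2N\mathrm e^{-r^2/288}=1/2$. By (8), $u+Q\subseteq P_N$. Grünbaum's inequality and the symmetry of $Q$ give

$$\Big(1-\frac1{\mathrm e}\Big)^N\ge\int_{P_N}\pi\ge\mathrm e^{-B}\int_Q\pi_0(\xi)\cosh\langle v,\xi\rangle\,d\xi\ge\frac12\mathrm e^{-B}.$$

Thus $N\le\mathrm e(B+1)$. For $C_0\ge3$ we have $\ln d\le\Lambda$ and $r^2=O(\Lambda\ln C_0)$, so $B=O(d\Lambda^2\ln C_0)$. This contradicts $N\ge C_0d\Lambda^2$ when $C_0$ is large enough. □

## 3. The Centroid Alternating Linearization Bundle Method

The method keeps a stability center $\hat x$, the slope $\hat g$ of an accurate cut at $\hat x$, and an upper bound $U\ge F(\hat x)$. At every moment, $\check f$ denotes the maximum of all cuts received so far, and

$$L:=\min(\check f+h)\le F_*.$$

The minimum is attained because $h$ is closed and has bounded domain.

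---

**Algorithm 1** (with integer parameter $k\ge1$)

**Step 0 (Initialization).** Choose $x^0\in\operatorname{dom}h$ and make the call $(x^0,+\infty,H)$. Choose $\hat x\in\arg\min(\check f+h)$ and set $U:=L+4H$.

**Step 1 (New phase).** Set $\Delta:=U-L$. If $\Delta\le\varepsilon$, return $\hat x$. Otherwise set

$$r:=r(\Delta,k),\quad\eta:=\frac\Delta{32k},\quad t:=\frac{r^2}{144\Delta},\quad S:=\{\check f+h\le U\},\quad P:=\mathbb R^n.$$

Take $\pi$ from Lemma 3 for $S$, $r$ and $d:=\max\{1,\lceil D(\varepsilon,k)\rceil\}$. Make the call $(\hat x,+\infty,\eta)$, and let $\hat g$ be the slope returned.

**Step 2 (Centroid).** Let $y$ be the centroid of $\pi$ restricted to $P$.

**Step 3 ($h$-subproblem).** Set

$$z:=\arg\min\Big\{\langle\hat g,\cdot\rangle+h+\frac1{2t}\|\cdot-y\|^2\Big\},\qquad p:=\frac{y-z}t-\hat g\in\partial h(z).$$

**Step 4 (Oracle call).** Set $x:=\hat x+(z-\hat x)/(2k)$. Make the call $(x,\,U-2\eta-h(x),\,\eta)$, obtaining a cut $\ell$ with slope $g$.

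**Step 5 (Descent test).** If the call is accurate, set $\hat x:=x$, $\hat g:=g$ and $U:=U-\eta$ (*descent step*). Otherwise set $a:=g+p$ and $P:=P\cap\{u:\langle a,u-y\rangle\le0\}$ (*null step*).

**Step 6 (Loop).** If $U-L\le3\Delta/4$, go to Step 1. Otherwise go to Step 2.

---

**Remark 1.** Step 3 has the form of the $h$-subproblem in [1,2]. Step 2 replaces their proximal $f$-subproblem, and it brings in the global shape of $h$ through $\pi$. The objects $\Delta,r,\eta,t,S,\pi$ stay fixed during a phase.

**Lemma 4.** *The following hold throughout Algorithm 1.*

*(i) $F(\hat x)\le U$. In Steps 2–6, $\hat g$ is the slope of a cut with error at most $\eta$ at $\hat x$.*

*(ii) The hypotheses of Lemma 3 are satisfied in Step 1.*

*(iii) At a null step, every $u\in\mathbb R^n$ satisfies*

$$\ell(u)+h(u)\ge U-\frac\Delta4+\frac t2\|a\|^2+\langle a,u-y\rangle.\tag{9}$$

**Proof.** (i) By (7) and Lemma 1(i) with $\rho=R$, the first cut has error at most $4H$ everywhere on $\operatorname{dom}h$. So $F(\hat x)\le U$ initially. At a descent step, (5) gives $F(x)\le\ell(x)+h(x)+\eta\le U-\eta$. The statement about $\hat g$ also follows from (5).

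(ii) The set $S$ is convex and contains $\hat x$. For $u,v\in S$, convexity of $\check f$ gives

$$J_h(u,v)\le J_{\check f+h}(u,v)\le U-L=\Delta.$$

Since $\Delta>\varepsilon$, it follows that $\theta_r(u-v)\le D(\varepsilon,k)\le d\le n$. Moreover, $r\ge R(\varepsilon/H)^{1/(1+\nu)}\ge R\mathrm e^{-\Lambda}$.

(iii) Let $e$ be the error of $\ell$ at $\hat x$. Then $(\ell+h)(\hat x)\le U-e$. Since the call is rough, $(\ell+h)(x)>U-2\eta$. Convexity of $\ell+h$ yields

$$(\ell+h)(z)\ge2k(\ell+h)(x)-(2k-1)(\ell+h)(\hat x)\ge U-\frac\Delta8+ke.\tag{10}$$

The definitions of $r$ and $\eta$ give $(M/\eta)^{1/(1+\nu)}\le32k/r$. By Lemma 1(ii),

$$\frac t2\|g-\hat g\|^2\le\frac t2\cdot\frac{288k\Delta}{r^2}(e+\eta)=ke+\frac\Delta{32}.$$

Since $y-z=t\,(a-(g-\hat g))$, we obtain

$$\langle a,y-z\rangle\ge\frac t2\|a\|^2-\frac t2\|g-\hat g\|^2\ge\frac t2\|a\|^2-ke-\frac\Delta{32}.\tag{11}$$

Finally, $a\in\partial(\ell+h)(z)$, so

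$$(\ell+h)(u)\ge(\ell+h)(z)+\langle a,y-z\rangle+\langle a,u-y\rangle.$$

Insert (10) and (11). The uncontrolled error $e$ cancels, and (9) follows. □

If $a=0$, then (9) ends the phase. Hence $P$ has positive measure whenever Step 2 is executed.

## 4. Oracle Complexity

We begin with the upper bound, which needs no separability.

**Theorem 1.** *There is an absolute constant $C_1\ge1$ with the following property. Let $h$ be closed, proper and convex with $\operatorname{diam}\operatorname{dom}h\le R$, let $f$ be convex and satisfy (4), and let $0<\varepsilon\le H$. Then Algorithm 1 returns $\hat x$ with $F(\hat x)-F_*\le\varepsilon$ after at most*

$$C_1\Lambda k\ \text{ accurate calls}\qquad\text{and}\qquad C_1\Lambda^3\big(1+D(\varepsilon,k)\big)\ \text{ rough calls}.$$

*Every error bound that it requests is at least $\varepsilon/(32k)$.*

**Proof.** Consider one phase. After $8k$ descent steps, $U$ has fallen by $\Delta/4$. Since $L$ never decreases, the phase has then ended. So a phase contains at most $8k+1$ accurate calls.

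Suppose that the phase continues after $N$ null steps, with $N$ as in Lemma 3. Let $u$ minimize $\check f+h$ at that moment, so that $(\check f+h)(u)<U-3\Delta/4$. The model only increases and $U$ only decreases. Therefore $u\in S$, and at each of the $N$ null steps we have $\ell(u)+h(u)<U-3\Delta/4$ with the value of $U$ then current. By (9),

$$\langle a,y-u\rangle>\frac\Delta2+\frac t2\|a\|^2\ge\sqrt{t\Delta}\,\|a\|=\frac r{12}\|a\|$$

at each of these steps. This contradicts Lemma 3. Thus a phase contains at most $N=O(\Lambda^2(1+D(\varepsilon,k)))$ rough calls.

The gap $U-L$ starts at $4H$ and is multiplied by at most $3/4$ in each phase, so there are $O(\Lambda)$ phases. At termination, $F(\hat x)-F_*\le U-L\le\varepsilon$. The last assertion holds because $\Delta>\varepsilon$ in every phase and $H\ge\varepsilon$. □

For the lower bound, we show that a single pair $u,v$ in (2) produces many independent directions in which $h$ is nearly affine.

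We use the Sauer–Shelah lemma [19]. It states that if $\mathcal A\subseteq\{\pm1\}^l$ has more than $\sum_{i\le T}\binom li$ elements, then there are $T+1$ coordinates on which $\mathcal A$ realizes every sign pattern. Combining it with the pigeonhole principle, as below, is a standard device of Banach space theory.

**Lemma 5.** *Let $h$ be $m$-structured, let $\delta,\rho>0$, and let $T\ge0$ be an integer with*

$$d_h(\delta,\rho)>8T+26(m+2).$$

*Then there are $\bar x\in\operatorname{dom}h$, $q\in\mathbb R^n$ and orthonormal vectors $e_1,\dots,e_{T+1}$ such that the function $\tilde h:=h-h(\bar x)-\langle q,\cdot-\bar x\rangle$ has the following properties.*

*(i) $\tilde h\ge-\delta$ on $\mathbb R^n$.*

*(ii) For each $\sigma\in\{\pm1\}^{T+1}$ there is $x_\sigma$ with $\tilde h(x_\sigma)\le\delta$ and $\sigma_i\langle e_i,x_\sigma-\bar x\rangle\le-\rho/6$ for all $i$.*

**Proof.** Put $l=4T+13(m+2)$. Choose $u,v\in\operatorname{dom}h$ with $J_h(u,v)\le\delta$ and $\theta_\rho(w)\ge2l$, where $w=u-v$. Let $\bar x=(u+v)/2$ in case (a) of Definition 1, and $\bar x=0$ in case (b). For $s\in[-1,1]^n$, define $x(s)$ by $x(s)_j=\bar x_j+s_jw_j/2$.

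In case (a), convexity gives, for $i=0,\dots,m$,

$$\varphi_i(x(s))\le\frac{\varphi_i(u)+\varphi_i(v)}2+\frac12\sum_js_j\big(\varphi_{ij}(u_j)-\varphi_{ij}(v_j)\big).$$

Suppose that the $m+1$ linear forms in $s$ on the right vanish. Then monotonicity and convexity of $\Psi$ give

$$h(x(s))\le\frac{h(u)+h(v)}2\le h(\bar x)+\delta.$$

In case (b), $w/2\in\operatorname{dom}h$ by symmetry and convexity. Hence $h(x(s))=0=h(\bar x)$ for every $s\in[-1,1]^n$.

Since $h$ is closed, it has a $\delta$-subgradient $q$ at $\bar x$, which gives (i). Impose the further linear equation $\langle q,x(s)-\bar x\rangle=0$. In both cases, $\tilde h(x(s))\le\delta$ whenever $s\in[-1,1]^n$ satisfies a certain system of at most $m+2$ homogeneous linear equations.

Next, group the coordinates greedily, closing a group when its contribution to $\theta_\rho(w)$ reaches $1$. Each group contributes less than $2$. We therefore obtain disjoint groups $I_1,\dots,I_l$ with $\|w_{I_i}\|\ge\rho$, where $w_I$ denotes $w$ with the entries outside $I$ set to zero. Put $e_i=w_{I_i}/\|w_{I_i}\|$. Restrict $s$ to be constant on each group and zero elsewhere. This gives a linear map $A:\mathbb R^l\to\mathbb R^{m+2}$ such that

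$$\tilde h\Big(\bar x+\frac12\sum_{i=1}^ls_i\|w_{I_i}\|e_i\Big)\le\delta\qquad\text{whenever }s\in[-1,1]^l,\ As=0.\tag{12}$$

By the usual volume argument, the symmetric convex set $Z=A[-1,1]^l$ is covered by at most $5^{m+2}$ translates of $Z/2$. So $A$ maps some family $\mathcal A\subseteq\{\pm1\}^l$ into one translate, where

$$|\mathcal A|\ge2^l5^{-(m+2)}\ge2^l5^{-l/13}>2^{0.82\,l}>\sum_{i\le l/4}\binom li.$$

The last inequality holds because the binary entropy of $1/4$ is less than $0.82$. Since $T\le l/4$, the family $\mathcal A$ realizes all sign patterns on some $T+1$ coordinates. Number these $1,\dots,T+1$.

Given $\sigma$, choose $\xi,\xi'\in\mathcal A$ that equal $-\sigma$ and $\sigma$, respectively, on these coordinates. Then $A(\xi-\xi')/2\in Z/2$, so $A(\xi-\xi')/2=A\zeta$ for some $\zeta$ with $\|\zeta\|_\infty\le1/2$. The vector

$$s=\frac23\Big(\frac{\xi-\xi'}2-\zeta\Big)$$

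lies in $[-1,1]^l\cap\ker A$, and $\sigma_is_i\le-1/3$ for $i\le T+1$. Now (12) gives (ii). □

**Theorem 2.** *Let $h$ be closed, proper and $m$-structured, and let $K\ge1$ be an integer. Every deterministic $(T,K)$-method satisfies*

$$D(\varepsilon,K)\le10^5\,(T+m+2).$$

*This holds even if all accurate calls are answered exactly.*

**Proof.** Fix $\delta\ge\varepsilon$ and put $r=r(\delta,K)$. By (6), it suffices to prove that $d_h(\delta,60r)\le8T+26(m+2)$, because $3600\cdot26<10^5$. Suppose otherwise, and apply Lemma 5 with $\rho=60r$. Put

$$G=\frac\delta{2r},\qquad\omega=\frac\delta K.$$

*The resisting oracle.* Let $x^j$ be the point of the $j$th call, and let $k_j$ be the number of accurate calls before it. Among the indices not yet used, choose $i$ maximizing $|\langle e_i,x^j-\bar x\rangle|$. Choose the sign $\sigma_i$ so that $\sigma_i\langle e_i,x^j-\bar x\rangle\ge0$. Define

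$$b_j(x)=G\sigma_i\langle e_i,x-\bar x\rangle-\omega k_j,$$

$$\psi_j(x)=\max\Big\{\sum_{l\le j}\lambda_lb_l(x)-\frac\omega2\|\lambda\|^2:\ \lambda\ge0,\ \sum_{l\le j}\lambda_l=1\Big\},\qquad f_j=\psi_j-\langle q,\cdot-\bar x\rangle.$$

The oracle returns the linearization of $f_j$ at $x^j$.

*Regularity.* The maximizer $\lambda(x)$ is the projection of $(b_l(x)/\omega)_{l\le j}$ onto the unit simplex. Hence $f_j$ is convex and differentiable. By orthonormality of the $e_i$,

$$\begin{aligned}\|\nabla f_j(x)-\nabla f_j(x')\|&=G\|\lambda(x)-\lambda(x')\|\le\min\Big\{\sqrt2\,G,\ \frac{G^2}\omega\|x-x'\|\Big\}\\&\le\sqrt2\,G^{1+\nu}\omega^{-\nu}\|x-x'\|^\nu.\end{aligned}$$

Since $G^{1+\nu}\omega^{-\nu}=2^{-1-\nu}M$, every $f_j$ satisfies (4).

*Consistency.* We have $f_1\le f_2\le\cdots$, so each answer is a cut for all later functions. Suppose that call $j$ is accurate. Then $k_l\ge k_j+1$ for every $l>j$, and the choice of index gives $b_l(x^j)\le b_j(x^j)-\omega$.

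Consider the maximization defining a later function at $x^j$. Move the total weight $s$ of the indices $l>j$ to the index $j$. This changes the objective by at least

$$\omega s-\frac\omega2\big((\lambda_j+s)^2-\lambda_j^2\big)=\omega s\Big(1-\lambda_j-\frac s2\Big)\ge0.$$

So all later functions agree with $f_j$ at $x^j$, and the answer to call $j$ remains exact.

Every initial segment of the exchange is therefore valid for an admissible function. Consequently, the method stops after some $T'\le T$ calls, at most $K$ of them accurate. Treat its output as $x^{T'+1}$, add one more piece by the same rule, and let $f=f_{T'+1}$.

*The error.* We have $F-h(\bar x)=\psi_{T'+1}+\tilde h$. Placing all the weight on the last piece gives

$$F(x^{T'+1})-h(\bar x)\ge-\omega K-\frac\omega2-\delta\ge-\frac52\delta.$$

Complete $\sigma$ arbitrarily on the unused indices. At the point $x_\sigma$ of Lemma 5, every piece is at most $-10rG=-5\delta$. Hence $F_*-h(\bar x)\le-4\delta$. The output has error at least $3\delta/2>\varepsilon$, a contradiction. □

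The two bounds combine into the main result.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $h$ be closed, proper and $m$-structured, with $\operatorname{diam}\operatorname{dom}h\le R$. Let $M>0$, $\nu\in[0,1]$, $0<\varepsilon\le MR^{1+\nu}$ and $C_1\Lambda\le K\le\infty$. Then the deterministic complexity satisfies*

$$c\,\Phi(\varepsilon,K)-m-2\ \le\ T_h(\varepsilon,K)\ \le\ C\Lambda^4\,\Phi(\varepsilon,K).$$

*The same bounds with $K=\infty$ hold for the deterministic complexity with an exact first-order oracle.*

**Proof.** Let $k$ attain the minimum in (3), and run Algorithm 1 with parameter $k'=\max\{1,\lfloor k/(C_1\Lambda)\rfloor\}$. It makes at most $C_1\Lambda k'\le K$ accurate calls. By (6), $D(\varepsilon,k')\le2C_1\Lambda D(\varepsilon,k)$. Theorem 1 now gives the upper bound.

A $(T,K)$-method is also a $(T,k)$-method for $k=\max\{1,\min\{T,K\}\}$. Theorem 2 gives

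$$\Phi(\varepsilon,K)\le k+D(\varepsilon,k)\le(10^5+1)(T+m+2).$$

An exact oracle satisfies (5), so the upper bound applies to it. Conversely, a method that makes $T$ exact calls becomes a $(T,T)$-method by using $\gamma=+\infty$ and $\eta=0$. □

**Remark 2.** The lower bound needs some structural assumption. If $h$ is the indicator function of a segment parallel to $(1,\dots,1)$, then $d_h(\delta,r)=n$ for small $r$. After a rotation, which does not change the complexity, $d_h\le1$.

## 5. Applications

We now evaluate $\Phi$ for the three examples.

**Corollary 1** (Example 1). *Let $h$ be the indicator function of the unit $\ell_p$ ball, $1\le p\le2$. Let $\varepsilon\le M$ and $n\ge(M/\varepsilon)^{p/(1+\nu)}$. Then Theorem 3 applies with $m=1$, $R=2$ and*

$$\Phi(\varepsilon,K)\asymp\Big(\frac M{\varepsilon K^\nu}\Big)^{p/(1+\nu)}+\Big(\frac M\varepsilon\Big)^{p/(1+\nu+p\nu)}.$$

**Proof.** We have $\theta_r(u-v)\le\|u-v\|_p^p/r^p\le(2/r)^p$. Taking $u=-v$ with $\min\{n,\lfloor(2/r)^p\rfloor\}$ entries equal to $r/2$ shows that $d_h(\delta,r)$ is within $1$ of $\min\{n,(2/r)^p\}$. Substitute this into (3) and minimize over $k$. □

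**Corollary 2** (Example 2). *Let $h(x)=\sum_j\varphi(x_j)$ on the unit simplex and $h=+\infty$ elsewhere. Here $\varphi(\xi)$ is $\mu\xi^2/2$, $\mu\xi\ln\xi$ or $-\mu\ln\xi$, and we put $\beta=0$, $1$ or $2$, respectively. Let $\nu=1$, $\kappa:=M/\mu\ge1$, $n\ge\kappa$ and $\varepsilon\le M/(4\kappa^2)$. Then Theorem 3 applies with $m=2$, $R=\sqrt2$ and*

$$\Phi(\varepsilon,K)\asymp(\kappa/K)^{1/(1+\beta)}+\kappa^{1/(2+\beta)}.$$

**Proof.** In each case $\varphi''(\xi)=\mu\xi^{-\beta}$. For $r=r(\delta,k)$ we have $\delta/(\mu r^2)=\kappa/k$.

For the upper estimate, let $J_h(u,v)\le\delta$. Put $s_j=u_j+v_j$ and $t_j=\min\{1,(u_j-v_j)^2/r^2\}$, omitting the indices with $s_j=0$. Coordinate $j$ contributes at least $\mu(u_j-v_j)^2/(8s_j^\beta)$ to $J_h(u,v)$. Hence $\sum_jt_js_j^{-\beta}\le8\kappa/k$. Also $\sum_jt_js_j\le2$. Hölder's inequality gives

$$\sum_jt_j\le\Big(\sum_jt_js_j^{-\beta}\Big)^{1/(1+\beta)}\Big(\sum_jt_js_j\Big)^{\beta/(1+\beta)}\le8(\kappa/k)^{1/(1+\beta)}.$$

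For the lower estimate, take $\delta=\varepsilon$. Let $l$ be the largest even integer not exceeding $(\kappa/(2k))^{1/(1+\beta)}$, and suppose that $l>0$. The assumptions give $l\le n$ and $r\le1/(2l)$. Let $\bar x_j=1/(2n)+1/(2l)$ for $j\le l$, and $\bar x_j=1/(2n)$ otherwise. Put

$$u,v=\bar x\pm\frac r2(1,-1,\dots,1,-1,0,\dots,0),$$

where the last vector has $l$ nonzero entries. Both points lie in $\operatorname{dom}h$, and their first $l$ coordinates are at least $1/(4l)$. Therefore

$$J_h(u,v)\le\frac{l\mu(4l)^\beta r^2}8\le2\mu r^2l^{1+\beta}\le\varepsilon.$$

So $D(\varepsilon,k)\ge l$, which is trivially true also when $l=0$.

Together, the two estimates give $k+D(\varepsilon,k)\asymp k+(\kappa/k)^{1/(1+\beta)}$. It remains to minimize over $k\le K$. □

Table 1 collects the smooth cases.

**Table 1.** Optimal numbers of calls for deterministic methods and $\nu=1$, up to logarithmic factors and an additive constant. The hypotheses of Corollaries 1 and 2 are assumed, with $K\ge C_1\Lambda$.

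| $h$ | Exact oracle | At most $K$ accurate calls |
|---|---|---|
| Unit $\ell_1$ ball | $(M/\varepsilon)^{1/3}$ | $(M/\varepsilon)^{1/3}+(M/(\varepsilon K))^{1/2}$ |
| Quadratic on the simplex | $\kappa^{1/2}$ | $\kappa^{1/2}+\kappa/K$ |
| Entropy on the simplex | $\kappa^{1/3}$ | $\kappa^{1/3}+(\kappa/K)^{1/2}$ |
| Logarithmic barrier on the simplex | $\kappa^{1/4}$ | $\kappa^{1/4}+(\kappa/K)^{1/3}$ |

Finally, consider Example 3. Let $X=\{x\ge0:Ax=b\}$ be nonempty and bounded, with $m_1$ equations, and let $f$ range over all convex functions satisfying (4) with $\nu=0$. Then $h$ is $2m_1$-structured, and

$$D(\varepsilon,k)=\max_{u,v\in X}\sum_j\min\Big\{1,\frac{M^2(u_j-v_j)^2}{\varepsilon^2}\Big\}=:D_X$$

does not depend on $k$. By Theorem 1, $O(\Lambda)$ accurate calls and $O(\Lambda^3(1+D_X))$ rough calls suffice. By Theorem 2, every deterministic method needs at least $10^{-5}D_X-2m_1-2$ calls, even if all of them are exact.

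## 6. Conclusions

For each $m$-structured function $h$ with bounded domain, formula (3) gives the deterministic oracle complexity of minimizing $f+h$, up to logarithmic factors and an additive term $m+2$. It covers every Euclidean Hölder class, every dimension, and every budget of accurate calls above a logarithmic threshold. The upper bound holds without separability. Regularizers that the standard theory treats alike can have polynomially different complexities.

Three questions remain open. We have not bounded the arithmetic cost of finding the set $E$ in Lemma 2 or of computing the centroids. Our lower bound does not cover randomized methods. We also do not know which quantity replaces $d_h$ for strongly coupled functions $h$.
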